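# Rank Minimization in Deep ReLU Networks without Assuming Norm Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether gradient flow (GF) drives the weight matrices of deep ReLU networks to low rank. Timor, Vardi and Shamir proved that it does so on average over the layers, *provided* that it reaches a solution of globally minimal norm. We remove this hypothesis for the square loss. For every dataset with distinct unit inputs and positive labels, we prove that GF from a Gaussian initialization with two layer scales converges to zero loss with high probability. At the limit, every layer after the first $k$ has stable rank arbitrarily close to $1$, and the squared norm is minimal up to an additive constant. Neither $k$ nor this constant depends on the depth, and shifting the mean of one layer at initialization gives $k=2$. For binary classification, we show that GF never converges in direction to a classifier with a rank-one middle layer. We also show that in almost all layers of a max-margin network the stable rank tends to exactly $2$ as the depth grows.

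## 1 Introduction

An overparameterized network can fit its training data in many ways, and the training algorithm decides which of them is found. For linear networks, there is strong evidence that gradient methods prefer weight matrices of low rank (Ji and Telgarsky, 2020; Li et al., 2021). It is natural to ask whether the same holds with ReLU activations.

Timor et al. (2023) gave a positive answer under a strong hypothesis. Suppose that a dataset with nonnegative labels is realized by a depth-$k$ network whose layers have Frobenius norm at most $B$. Under a normalization of the data, their Theorem 4 states that a *minimum-norm* interpolating network of depth $L>k$ satisfies

$$\frac1L\sum_{l=1}^L\frac{\|W_l\|_\sigma}{\|W_l\|_F}\ \ge\ B^{-k/L}.\tag{1}$$

Their Theorem 5 gives a similar bound for max-margin classifiers, with a right-hand side that tends to $1/\sqrt2$.

These theorems concern global optima of nonconvex problems. As Timor et al. point out, GF with the square loss is not known to find such optima, so the conclusion for GF is suggested rather than proved. In this work we prove it for the trajectory itself, under a suitable random initialization. Our contributions are the following.

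- We start with a limitation. On every classification dataset with both labels, every KKT point of the max-margin problem has rank at least $2$ in all middle layers, although rank one is feasible (Thm. 1). The negative results of Timor et al. concern the square loss with two inputs, depth $2$ and width $2$.

- Our main result is for the square loss (Thm. 2). For arbitrary distinct unit inputs and positive labels, GF converges to an interpolating network with two properties:
  - *Each* layer after the first $k$ is arbitrarily close to rank one, already at fixed depth. In contrast, (1) controls an average and approaches $1$ only as $L\to\infty$.
  - Its squared norm is within a depth-independent constant of the minimum. Thus approximate norm minimization, and with it a bound of the form (1), is a conclusion rather than a hypothesis. This also holds with small explicit $\ell_2$ regularization.

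- For max-margin classifiers, we replace the one-sided average bound by a description of the whole spectrum in almost all layers (Thm. 4). It shows that the constant $1/\sqrt2$ is exact on every dataset with both labels.

### Additional Related Work

Jacot (2023a,b) developed the results of Timor et al. into a theory of bottleneck rank. In particular, if $\|\theta\|^2\le rL+O(1)$ and the network has a Jacobian of rank $r$, then most layers are close to rank-$r$ partial isometries. The norm bound is a hypothesis there. Our Thm. 4 follows Jacot's idea of tracking a determinant through the layers, but needs a different inequality, since a scalar output has no Jacobian of rank $2$. Kuzborskij and Abbasi-Yadkori (2025) and Zangrando et al. (2024) bound approximate ranks at stationary points of regularized losses. Their bounds involve inverse powers of the regularization strength.

Low-rank bias of the dynamics is known for depth-$2$ networks on structured data, such as nearly orthogonal inputs (Frei et al., 2023) or a single teacher neuron (Chistikov et al., 2023). For deeper networks, Le and Jegelka (2022) treat linear layers and neurons whose activations are assumed stable. Kumar and Haupt (2024, 2025) study the escape from a small initialization, under a smoothness assumption that excludes ReLU. Bantzis et al. (2026) show that the *optimal* escape direction of a ReLU network has approximately rank-one deep layers. We know of no earlier result that follows GF on a deep ReLU network from a random initialization to a low-rank interpolant of general data.

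Our proofs use several known ideas: balancedness (Arora et al., 2018; Du et al., 2018), limit trajectories for vanishing initialization (Li et al., 2021; Kumar and Haupt, 2025), monotonicity of a normalized objective (Lyu and Li, 2020), lazy training at large scale (Chizat et al., 2019), and path-length bounds (Oymak and Soltanolkotabi, 2019).

**Organization.** Sec. 2 fixes the setting, and Sec. 3 gives the negative result. Sec. 4 treats the square loss and Sec. 5 treats max-margin classifiers. Sec. 6 outlines the arguments, which appear in full in the appendices.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\sigma$ for the Euclidean, Frobenius and spectral norms. The *stable rank* of $W\neq0$ is $\operatorname{sr}(W)=\|W\|_F^2/\|W\|_\sigma^2$. Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the all-ones vector.

**Neural networks.** A depth-$L$ network has parameters $\theta=[W_1,\dots,W_L]$, a scalar output, no biases, and activation $\sigma(z)=\max\{0,z\}$. Given a dataset $\{(x_i,y_i)\}_{i=1}^n$, set

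$$h_{0,i}=x_i,\qquad z_{l,i}=W_lh_{l-1,i},\qquad h_{l,i}=\sigma(z_{l,i}),\qquad f_i=z_{L,i}.$$

Let $f,y\in\mathbb R^n$ collect the outputs and labels, and let $r=y-f$.

**Optimization problem and gradient flow.** Backpropagation sets $g_{L,i}=1$ and $g_{l,i}=D_{l,i}W_{l+1}^\top g_{l+1,i}$, and returns $[g_{l,i}h_{l-1,i}^\top]_{l=1}^L$. Here $D_{l,i}$ is diagonal, with entries $1$ where $z_{l,i}>0$, entries $0$ where $z_{l,i}<0$, and any entries in $[0,1]$ where $z_{l,i}=0$. Let $\partial f_i(\theta)$ be the convex hull of the possible outputs. Its elements have the same form with averaged vectors, which we still denote by $g_{l,i}$.

A *GF trajectory* for the objective $\frac12\|r\|^2+\frac\lambda2\|\theta\|^2$ is a locally absolutely continuous curve with

$$\dot\theta\in\sum_i r_i\,\partial f_i(\theta)-\lambda\theta\qquad\text{for almost every }t.$$

Unless stated otherwise, $\lambda=0$. Our results hold for all trajectories, and hence for every convention for $\sigma'(0)$ in $[0,1]$. Statements about time derivatives are meant almost everywhere.

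**Lemma 1** (standard facts)**.**

(a) The $j$-th entry of $g_{l,i}$ equals that of $W_{l+1}^\top g_{l+1,i}$ if $(z_{l,i})_j>0$, and is $0$ if $(z_{l,i})_j<0$. Hence $\langle g_{l,i},z_{l,i}\rangle=f_i$.

(b) We have $|(g_{l,i})_j|\le\|W_{l+1}[:,j]\|\prod_{l'>l+1}\|W_{l'}\|_F$. If $W_{l+1},\dots,W_L\ge0$, then $g_{l,i}\ge0$.

(c) Along an absolutely continuous curve, $\dot f_i=\langle G,\dot\theta\rangle$ for all $G\in\partial f_i$. Along GF, the objective has derivative $-\|\dot\theta\|^2$.

(d) Along GF with $\lambda=0$, $\frac{d}{dt}\|W_l\|_F^2=2\langle r,f\rangle$. For each hidden neuron, the squared norms of its incoming and outgoing weights differ by a constant.

(e) Trajectories exist for all $t\ge0$. A locally uniform limit of trajectories with parameters $\lambda_j\to\lambda$ is a trajectory with parameter $\lambda$.

*Proof.* Parts (a) and (b) follow from the recursion and are preserved by averaging. An absolutely continuous function has derivative zero almost everywhere on its zero set. So $\dot h_{l,i}=D_{l,i}\dot z_{l,i}$ for every admissible $D_{l,i}$, which gives (c). Part (d) follows by differentiating and using (a). The right-hand side of the inclusion is locally bounded, with closed graph and nonempty compact convex values. Local existence and closure under limits are therefore classical (Filippov, 1988, §7), and (c) rules out blow-up. ∎

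## 3 Gradient flow does not minimize ranks in classification

Let $y_i\in\{-1,1\}$, and consider the max-margin problem

$$\min_\theta\tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_if_i\ge1\ \text{ for all }i.\tag{2}$$

A *KKT point* is a feasible $\theta$ with $\theta=\sum_i\mu_iy_iG_i$, where $\mu_i\ge0$, $\mu_i(y_if_i-1)=0$, and $G_i$ is a Clarke subgradient of $f_i$. By Lemma 1(c), $\partial f_i$ is a conservative field, so it contains all Clarke subgradients (Bolte and Pauwels, 2021). If the subgradient flow on the exponential or logistic loss drives the loss to zero, then it converges in direction to a KKT point (Lyu and Li, 2020; Ji and Telgarsky, 2020).

Rank-one layers are feasible for (2). Indeed, the two neurons $(\sigma(z),\sigma(-z))$ can carry the output $z$ of a shallow classifier through any number of layers with weights $(1,-1)^\top(1,-1)$. GF never selects such a layer.

**Theorem 1.** *Suppose that both labels occur. At every KKT point of Problem (2), $\operatorname{rank}W_l\ge2$ for all $2\le l\le L-1$.*

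No assumption is made on the inputs, the widths or the initialization.

## 4 Rank minimization by gradient flow with the square loss

We now turn to labels of one sign, the setting of (1).

**Assumption 1.** The inputs are distinct unit vectors, and $y_{\min}:=\min_iy_i>0$.

The number of inputs, their dimension and their relation to the labels are arbitrary. Any scalar regression problem with distinct inputs takes this form after replacing $x$ by $(x,1)/\|(x,1)\|$ and adding a constant to the labels.

We train all layers, starting from

$$\theta(0)=[AU_1,\dots,AU_k,\ \alpha V_{k+1},\dots,\alpha V_L],\qquad A\ge1,\ \ \alpha>0,\ \ L\ge k+2.\tag{3}$$

In the *Gaussian initialization*, the first $k$ layers have width $m$ and the remaining hidden layers have width $m'$. We take $V_L=0$, and all other entries of $U$ and $V$ are independent standard Gaussians.

**Theorem 2.** *Let Assumption 1 hold, and let $\delta\in(0,1)$. There are $k$ and $m$, depending only on the dataset and $\delta$, such that the following holds with probability at least $1-\delta$ over $U$. For every sufficiently large $A$ there is a constant $M$, depending only on the dataset, $U$ and $A$, with the property below.*

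*Fix any depth $L\ge k+2$ and any width $m'$. With probability at least $1-L2^{-m'}$ over $V$, for every $\zeta>0$ and all sufficiently small $\alpha$:*

*(i) Every GF trajectory from (3) converges to a zero-loss solution, and*
$$\operatorname{sr}(W_l(\infty))\le1+\zeta\qquad\text{for every }l>k.$$

*(ii) Its limit satisfies $\|\theta(\infty)\|^2\le L+M$.*

*(iii) For all sufficiently small $\lambda>0$, every regularized trajectory from (3) satisfies $\|r(t)\|^2\le\lambda(L+M)$ and $\|\theta(t)\|^2\le L+M$ for all large $t$.*

*If the entries of $U_2$ are given a suitable negative mean, the same holds with $k=2$ for every dataset.*

To compare with (1), note that $f_1\le\prod_l\|W_l\|_\sigma$, and that $\prod_l\|W_l\|_F^2\le(\|\theta\|^2/L)^L$ by the AM–GM inequality. So every interpolant has

$$\|\theta\|^2\ge L\,y_{\min}^{2/L}\ge L+2\ln y_{\min},$$

and (ii) says that GF attains the minimum squared norm up to an additive constant.

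In both (ii) and (iii) we have $f_1\ge y_{\min}/2$, taking $\lambda$ small in the latter case. The same two inequalities and AM–GM then give

$$\prod_{l=1}^L\operatorname{sr}(W_l)\le K^2,\qquad\frac1L\sum_{l=1}^L\frac{\|W_l\|_\sigma}{\|W_l\|_F}\ge K^{-1/L},\qquad K:=\frac{2e^{M/2}}{y_{\min}}.$$

This is (1) for the network that training actually produces, with $K$ in place of $B^k$. Part (i) gives more: it identifies the exceptional layers, and it does not need a large depth.

We derive Thm. 2 from a deterministic statement. Let $\bar y$ be the mean label, and set

$$\tilde y=y-\bar y\mathbf 1,\qquad\varepsilon=\frac{y_{\min}}{4\bar y},\qquad\eta=\frac\varepsilon6\min\{y_{\min},\|\tilde y\|\},$$

where $\|\tilde y\|$ is omitted from the minimum if $\tilde y=0$. For weights $p$ of the first $k$ layers, let $\Phi(p)$ be the matrix whose columns are the features $\phi_i(p)=h_{k,i}$.

**Assumption 2.** All entries of $\Phi(U)^\top\Phi(U)$ are positive, and for some $\nu>0$ and $\beta\ge0$,
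$$\big\|\nu^{-1}\Phi(U)^\top\Phi(U)-I-\beta\mathbf 1\mathbf 1^\top\big\|_\sigma\le\frac{\eta}{2\|y\|}.$$

**Assumption 3.** The network $[U,V]$ has $\langle y,f\rangle\ge0$, and $h_{L-1,i}\ne0$ for some $i$.

**Theorem 3.** *Let $k\ge0$, and let Assumptions 1 and 2 hold. There is $A_0$, depending only on the dataset and $U$, such that for every $A\ge A_0$ there is $M$ with the following property. For all $L\ge k+2$, all $V$ satisfying Assumption 3, and all $\zeta>0$, conclusions (i)–(iii) hold for all sufficiently small $\alpha$.*

The case $k=0$ covers nearly equiangular inputs with acute angles. There all layers start small, and all end close to rank one.

For general data, our proof uses the two scales in (3): the first $k$ layers move little, relative to their size, while the data is being fitted. We do not prove the result for a uniformly small initialization on general data, and we do not quantify how small $\alpha$ must be.

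## 5 The exact limiting rank with exponentially-tailed losses

Theorem 5 of Timor et al. leaves open where in $[1,2]$ the typical stable rank of a deep max-margin network lies. We settle this. Let $\hat s(W)$ be the vector of singular values of $W/\|W\|_F$ in decreasing order, padded with zeros.

**Theorem 4.** *Let $x_+,x_-$ be training inputs with labels $+1,-1$. Suppose that a network of depth $k\ge2$ and width $m\ge2$, with all Frobenius norms at most $B$, classifies the dataset with margin $1$. Then every global optimum of Problem (2) with depth $L>k$ and hidden widths $m'\ge m$ satisfies*

$$\sum_{l=2}^{L-1}\Big\|\hat s(W_l)-\Big(\tfrac1{\sqrt2},\tfrac1{\sqrt2},0,\dots,0\Big)\Big\|^2\ \le\ \Delta:=k\ln\frac{B^2}{2}+\ln\big(\|x_+\|\|x_-\|\big).$$

So all but $2+\Delta/\zeta^2$ layers have a normalized spectrum within $\zeta$ of that of a rank-two projection. By the Cauchy–Schwarz inequality,

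$$\Big|\frac1L\sum_{l=1}^L\frac{\|W_l\|_\sigma}{\|W_l\|_F}-\frac1{\sqrt2}\Big|\le\sqrt{\frac\Delta L}+\frac2L.$$

The bound of Thm. 4 is attained by two antipodal unit inputs, where $k=2$, $B=\sqrt2$ and $\Delta=0$. Unlike Thms. 1–3, this theorem retains the hypothesis of global optimality.

## 6 Proof ideas

### 6.1 Theorem 1

A rank-one layer reads a single linear functional of the previous layer, and this functional must take both signs. Stationarity forces its coefficients to have one sign. This is impossible, because ReLU outputs are nonnegative.

### 6.2 Theorems 2 and 3

As $\alpha\to0$, suitably shifted trajectories converge to a trajectory whose last $L-k$ layers emerge from zero at time $-\infty$. At first the residuals are positive. Positivity then propagates backwards from the output, so every neuron in these layers is either identically zero or active on all inputs. The layers therefore form a balanced linear network, which has rank one.

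Later the residuals may change sign, and an input could be switched off permanently. We exclude this by finding an invariant region for the outputs, which works for all depths and all $\beta$. The limit trajectory then fits the data, and a local gradient inequality traps the true trajectories near its endpoint. Finally, deep Gaussian layers make distinct unit inputs nearly equiangular, which gives Assumption 2.

### 6.3 Theorem 4

We track the area spanned by the representations of $x_+$ and $x_-$. A linear layer with top singular values $s_1,s_2$ multiplies it by at most $s_1s_2$. A ReLU layer can exceed this factor, but we show that it cannot exceed $(s_1+s_2)^2/4$. The final area must be large enough to separate the labels. With a squared norm of about $2$ per layer, this forces $s_1\approx s_2\approx1$.

## Appendix A. Proof of Thm. 1

Suppose that $W_l=uv^\top$ for some $2\le l\le L-1$. Put $c_i=\langle v,h_{l-1,i}\rangle$, so that $z_{l,i}=c_iu$.

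By homogeneity, $f_i$ is $|c_i|$ times a number that depends only on the sign of $c_i$. All outputs are nonzero and both labels occur. Hence all $c_i$ are nonzero, both signs occur among them, and $\sigma(u)\ne0$.

By Lemma 1(a), if $c_i<0$ then $\langle g_{l,i},\sigma(u)\rangle=0$. If $c_i>0$, then $\langle g_{l,i},\sigma(u)\rangle=\langle g_{l,i},u\rangle=f_i/c_i$. Stationarity gives $W_l=\sum_i\mu_iy_ig_{l,i}h_{l-1,i}^\top$, and therefore

$$\|\sigma(u)\|^2\,v=W_l^\top\sigma(u)=\sum_{i:\,c_i>0}\frac{\mu_iy_if_i}{c_i}\,h_{l-1,i}\ \ge\ 0.$$

Thus $v\ge0$, so all $c_i\ge0$. This is a contradiction. ∎

## Appendix B. Proof of Thm. 2

By Thm. 3, it suffices to verify Assumptions 2 and 3.

A Gaussian layer of width $m'$ maps a fixed nonzero vector to zero with probability $2^{-m'}$. Since $V_L=0$, Assumption 3 holds with probability at least $1-L2^{-m'}$ whenever $\phi_1(U)\ne0$. It remains to prove Assumption 2.

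**Zero-mean weights.** Define $\Psi:[0,\pi]\to[0,\pi/2]$ by

$$\cos\Psi(\vartheta)=\cos\vartheta+\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi}.$$

For unit vectors $x,x'$ at angle $\vartheta$ and a standard Gaussian vector $w$, we have $2\,\mathbb E[\sigma(w^\top x)\sigma(w^\top x')]=\cos\Psi(\vartheta)$ (Cho and Saul, 2009).

Let $\vartheta_{ij}^{(k)}$ be the $k$-th iterate of $\Psi$ at the angle between $x_i$ and $x_j$. Apply Chebyshev's inequality to each layer, conditionally on the earlier ones. For fixed $k$, this gives

$$(2/m)^k\,\Phi(U)^\top\Phi(U)\longrightarrow\big(\cos\vartheta^{(k)}_{ij}\big)_{i,j}\qquad\text{in probability as }m\to\infty.$$

We have $0<\Psi(\vartheta)<\vartheta$ for $\vartheta>0$, and $\Psi(\vartheta)=\vartheta-\vartheta^2/(3\pi)+O(\vartheta^3)$. So for $i\ne j$ the angles tend to $0$, and $1/\vartheta_{ij}^{(k+1)}-1/\vartheta_{ij}^{(k)}\to1/(3\pi)$. Hence $k\vartheta_{ij}^{(k)}\to3\pi$ regardless of the initial angle, as in Hayou et al. (2019).

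With $\nu_k=9\pi^2/(2k^2)$, the limit matrix therefore equals

$$\nu_k\big(I+(\nu_k^{-1}-1)\mathbf 1\mathbf 1^\top+o(1)\big)\qquad\text{as }k\to\infty,$$

and its entries are positive. Choosing first $k$ and then $m$ large gives Assumption 2 with probability at least $1-\delta$.

**The case $k=2$.** Give the entries of $U_2$ mean $-\tau\sqrt{\pi/m}$, where $\tau>0$. Since $\mathbf 1^\top h_{1,i}/m\to1/\sqrt{2\pi}$, the same argument gives

$$\frac{2}{m^2}\langle\phi_i,\phi_j\rangle\longrightarrow K^\tau_{ij}:=\mathbb E[\sigma(Z_i-\tau)\sigma(Z_j-\tau)]>0.$$

Here the $Z_i$ are jointly Gaussian and standard, with correlations $\cos\vartheta^{(1)}_{ij}\in[0,1)$ for $i\ne j$.

For such a pair, $(Z_i+Z_j)/2$ has variance $v<1$. As $\tau\to\infty$,

$$K^\tau_{ij}\le\mathbb E\Big[\sigma\Big(\frac{Z_i+Z_j}{2}-\tau\Big)^2\Big]=e^{-(1+o(1))\tau^2/(2v)},\qquad K^\tau_{ii}=e^{-(1+o(1))\tau^2/2}.$$

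So $K^\tau/K^\tau_{11}\to I$. Choosing first $\tau$ and then $m$ large gives Assumption 2 with $\beta=0$. ∎

## Appendix C. Proof of Thm. 3

Write $\theta=(p,\psi)$, where $p$ consists of the first $k$ layers and $\psi$ of the remaining $q=L-k\ge2$ layers. If $k=0$, then $\Phi$ is constant and all conditions and error terms involving $p$ are absent. Put

$$\Gamma=\tfrac12\|y\|^2-\tfrac12\|r\|^2=\langle y,f\rangle-\tfrac12\|f\|^2,\qquad\text{so that}\qquad\dot\Gamma=\|\dot\theta\|^2.$$

We first record consequences of Assumption 2, continuity and homogeneity. There are $\rho\in(0,1]$ and $c,C>0$, depending only on the dataset and $U$, such that the following hold for all $p,p'$ in the ball $\mathcal B=\{p:\|p-AU\|\le A\rho\}$ and all $v\in\mathbb R^n$:

$$\langle\phi_i(p),\phi_j(p')\rangle\ge cA^{2k},\qquad cA^k\|v\|\le\|\Phi(p)v\|\le CA^k\|v\|,\tag{4}$$

$$\Big\|\frac{\Phi(p)^\top\Phi(p)}{\nu A^{2k}}-I-\beta\mathbf 1\mathbf 1^\top\Big\|_\sigma\le\frac{3\eta}{4\|y\|},\qquad\|\Phi(p)-\Phi(p')\|_\sigma\le CA^{k-1}\|p-p'\|.\tag{5}$$

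By Lemma 1(b), when $p\in\mathcal B$ the $p$-component of any $G\in\partial f_i$ satisfies

$$\|G^{p}\|\le CA^{k-1}\prod_{l>k}\|W_l\|_F.\tag{6}$$

Let $\mathcal K$ be the closed convex cone generated by all $\phi_i(p)$ with $p\in\mathcal B$. By (4) and the triangle inequality,

$$\langle w,\phi_i(p)\rangle\ge cA^k\|w\|\qquad\text{for all }w\in\mathcal K,\ p\in\mathcal B.\tag{7}$$

The values of $c$ and $C$ may change from line to line.

### C.1 The limit trajectory

**Lemma 2.** *Fix $A$ and $V$. Let $\theta_j$ be trajectories from (3) with $\alpha_j\to0$. Along a subsequence, there are times $t_j\to\infty$ such that $\theta_j(t_j+\cdot)$ converges locally uniformly to a trajectory $(p,\psi)$ defined on $\mathbb R$. It satisfies $\psi(0)\ne0$, and $(p(t),\psi(t))\to(AU,0)$ as $t\to-\infty$.*

*Proof.* In this proof only, constants may depend on everything except $\alpha$ and the choice of trajectory. Let $R=\|\psi\|$. While $p\in\mathcal B$ and $R\le1$, Lemma 1 gives

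$$\|f\|+\|\dot p\|\le CR^q,\qquad\|\dot\psi\|\le CR^{q-1},$$
$$R\dot R=q\langle r,f\rangle=q\big(\Gamma-\tfrac12\|f\|^2\big),\qquad\dot\Gamma\ge\dot R^2.$$

Fix a small $\tau>0$, and let $t_0=\tau\alpha^{2-q}$. On $[0,t_0]$ these bounds give $\|\psi-\alpha V\|\le C\tau\alpha$ and $\|p-AU\|\le C\alpha^2$. For small $\tau$ and $\alpha$, all residuals are then at least $y_{\min}/2$, and Assumption 3 gives $\|h_{L-1,i}\|\ge c\alpha^{q-1}$ for some $i$. All the vectors $h_{L-1,i}$ are nonnegative, so

$$\|\dot W_L\|=\Big\|\sum_ir_ih_{L-1,i}\Big\|\ge c\alpha^{q-1}.$$

Assumption 3 also gives $\Gamma(0)\ge-C\alpha^{2q}$. Hence $\Gamma(t_0)\ge c\alpha^q$. Since $R(t_0)$ is of order $\alpha$, we get $\Gamma(t_0)\ge2\gamma R(t_0)^q$ for some $\gamma>0$ independent of $\alpha$.

Now fix a small $R_0>0$. After $t_0$, and as long as $p\in\mathcal B$, $R\le R_0$ and $\langle r,f\rangle\ge0$, we have $\dot R\ge0$ and

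$$\frac d{dt}\frac{\Gamma}{R^q}\ge\frac{\dot R}{R^q}\Big(\dot R-\frac{q\Gamma}{R}\Big)=-\frac{q\dot R\|f\|^2}{2R^{q+1}}\ge-C\frac d{dt}R^q.$$

It follows that $\langle r,f\rangle/R^q\ge2\gamma-CR_0^q\ge\gamma$. Consequently $\|\dot p\|\le CR\dot R$, and

$$\dot R\ge q\gamma R^{q-1},\qquad\|p-AU\|\le CR^2.\tag{8}$$

For small $R_0$, neither the condition on $p$ nor the one on $\langle r,f\rangle$ can fail first. Thus $R$ reaches $R_0$ at a finite time $t_j$. Since $\dot R\le CR$ and $R(t_0)\to0$, we have $t_j-t_0\to\infty$.

For $t\ge t_j$, Lemma 1(c) and Cauchy–Schwarz give $\|\theta_j(t)-\theta_j(t_j)\|^2\le(t-t_j)\|y\|^2/2$. The shifted trajectories are therefore uniformly bounded, and hence uniformly Lipschitz, on compact intervals. The Arzelà–Ascoli theorem and Lemma 1(e) yield a limit trajectory.

The limit has $R(0)=R_0$ and inherits (8), in integrated form, on $(-\infty,0]$. This forces $R\to0$ and $p\to AU$ as $t\to-\infty$. ∎

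### C.2 The limit trajectory fits the data with rank-one layers

**Lemma 3.** *If $A\ge A_0$, every trajectory obtained in Lemma 2 converges as $t\to\infty$ to a zero-loss point $\theta^\circ$. At this point $p$ lies in the interior of $\mathcal B$, every $W_l$ with $l>k$ has rank one, and $\|\theta^\circ\|^2\le L+M_0$. Here $A_0$ depends only on the dataset and $U$, and $M_0$ depends in addition on $A$.*

*Proof.* Constants now depend only on the dataset and $U$. The loss is nonincreasing, so $\|r\|\le\|y\|$ at all times.

**Step 1: positivity gives rank one.** By Lemma 1(d) and the limit at $-\infty$, all layers $l>k$ have the same Frobenius norm $s(t)$. Likewise, each neuron in layers $k+1,\dots,L-1$ has incoming and outgoing weights of equal norm.

By Lemma 1(b), on compact time intervals the derivative of this norm is bounded in absolute value by a multiple of the norm itself. Grönwall's inequality shows that the norm is either always zero or never zero. Delete the neurons of the first kind, which does not affect the rest of the trajectory. Since $\psi(0)\ne0$, each layer retains a neuron, and $s(t)>0$ for all $t$.

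Choose $T_0$ such that on $(-\infty,T_0]$ we have $r>0$ and $p$ lies in the interior of $\mathcal B$. On this interval $\dot W_L\ge0$, so $W_L\ge0$. By Lemma 1(b) and downward induction, $\dot W_l\ge0$ and $W_l\ge0$ for all $l\ge k+2$. Hence $g_{k+1,i}\ge0$. So the rows of $\dot W_{k+1}$ lie in $\mathcal K$, and therefore so do the rows of $W_{k+1}$.

All rows are nonzero. By (7), $z_{k+1,i}>0$, and then $z_{l,i}>0$ for all $l>k$ and all $i$.

Let $(-\infty,T_1)$ be the maximal interval on which these preactivations stay positive and $p$ stays in the interior of $\mathcal B$. On it, for $k<l<L$, both $W_lW_l^\top$ and $W_{l+1}^\top W_{l+1}$ have derivative

$$\sum_ir_i\big(g_{l,i}z_{l,i}^\top+z_{l,i}g_{l,i}^\top\big).$$

Both matrices vanish at $-\infty$, so they are equal. Starting from the row vector $W_L$ and working downwards, we obtain

$$W_l=s\,u_lu_{l-1}^\top\quad(l\ge k+2),\qquad W_{k+1}=u_{k+1}w^\top,\qquad\|w\|=s.\tag{9}$$

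Here $u_L=1$, and the unit vectors $u_{l-1}=W_l^\top u_l/s$ depend continuously on $t$. Their entries are positive up to $T_0$. They never vanish, because no row vanishes, so they remain positive. Moreover,

$$z_{l,i}=s^{l-L}f_iu_l,\qquad g_{l,i}=s^{L-l}u_l\quad(l>k),\qquad f=s^{q-1}\Phi^\top w,\qquad s\dot s=\langle r,f\rangle.\tag{10}$$

If $T_1$ is finite, then (9), the positivity of the $u_l$, and the formula for $z_{l,i}$ extend to $T_1$. So $T_1$ can be finite only if, at that time, $p$ reaches the boundary of $\mathcal B$ or some $f_i$ vanishes. The next two steps exclude these possibilities.

**Step 2: the first $k$ layers move a bounded distance.** By (10) and (4), on $(-\infty,T_1)$,

$$cA^ks^{q-1}\|r\|\le\|\dot W_{k+1}\|_F\le CA^ks^{q-1}\|r\|.\tag{11}$$

Let $T_*$ be the first time before $T_1$ at which $\|f\|=y_{\min}/2$, and let $T_*=T_1$ if there is none.

Before $T_*$, all residuals are at least $y_{\min}/2$. As in Step 1, the rows of $W_{k+1}$ lie in $\mathcal K$, so $w\in\mathcal K$. By (7), $f_i\ge cA^ks^q$. Therefore

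$$s\le C,\qquad\dot s\ge cA^ks^{q-1}\qquad(t<T_*).\tag{12}$$

In particular $T_*<\infty$. By (6), (11) and (12), on this interval $\|\dot W_{k+1}\|_F+\|\dot p\|\le C\dot s$.

On $[T_*,T_1)$, we have $\|y\|\|f\|\ge\Gamma\ge\Gamma(T_*)\ge3y_{\min}^2/8$. Since $\|f\|\le CA^ks^q$, this gives $A^ks^q\ge c$. Considering $s\le1$ and $s\ge1$ separately, we get $A^ks^{q-1}\ge c$. So (11) gives $\|\dot\theta\|\ge c\|r\|$. Together with Lemma 1(c), this yields

$$\|\dot\theta\|\le-\frac1c\frac d{dt}\|r\|,\qquad\frac d{dt}\|r\|\le-c^2\|r\|\qquad(T_*\le t<T_1).\tag{13}$$

Combining the two intervals,

$$\int_{-\infty}^{T_1}\big(\|\dot W_{k+1}\|_F+\|\dot p\|\big)\,dt\le C.\tag{14}$$

Hence $s\le C$ and $\|p-AU\|\le C$ throughout. For large $A_0$ the latter bound is at most $A\rho/2$, so $p$ cannot reach the boundary of $\mathcal B$.

**Step 3: no output vanishes.** By (10), the gradient of $f_i$ in layer $k+1$ is $s^{q-1}u_{k+1}\phi_i^\top$. In each later layer $l$ it is $(f_i/s)u_lu_{l-1}^\top$. Put $\kappa=\nu A^{2k}s^{2q-2}>0$. Lemma 1(c), (5) and (6) give

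$$\dot f=\kappa\big[(I+\beta\mathbf 1\mathbf 1^\top)r+e\big]+(q-1)\frac{\dot s}{s}f,\qquad\|e\|\le\Big(\frac{3\eta}{4\|y\|}+\frac{Cs^2}{A^2}\Big)\|r\|\le\eta,$$

where the last inequality holds for large $A_0$.

Write $f=a\bar y\mathbf 1+\tilde f$ with $\tilde f\perp\mathbf 1$, and put $\Lambda=1+n\beta\ge1$. The equation splits as

$$\frac d{dt}\big(s^{1-q}a\big)=\kappa s^{1-q}\big[\Lambda(1-a)+e_1\big],\qquad\frac d{dt}\big(s^{1-q}\tilde f\big)=\kappa s^{1-q}\big[\tilde y-\tilde f+e_2\big],$$

with $|e_1|\le\eta/\bar y\le\varepsilon/6$ and $\|e_2\|\le\eta$. Define

$$b(t)=s(t)^{q-1}\int_{-\infty}^t\kappa(\tau)s(\tau)^{1-q}\exp\Big(-\int_\tau^t\kappa\Big)\,d\tau\ >\ 0.$$

The integral converges by (12). The function $b$ is continuously differentiable, with

$$\dot b=\kappa(1-b)+(q-1)\frac{\dot s}{s}\,b.$$

As $t\to-\infty$, both $s^{1-q}b$ and $s^{1-q}f=\Phi^\top w$ tend to zero. Variation of constants therefore gives

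$$\|\tilde f-b\tilde y\|\le\eta b.\tag{15}$$

We claim that on $(-\infty,T_1)$,

$$b<(1+\varepsilon)\min\{a,1\}.\tag{16}$$

Let $\omega=s^{1-q}\big((1+\varepsilon)a-b\big)$. Then

$$\dot\omega\ge\kappa s^{1-q}(Q-\varepsilon/3),\qquad Q:=(1+\varepsilon)\Lambda(1-a)-(1-b),$$

and $Q$ is continuous. As $t\to-\infty$, we have $a,b,\omega\to0$ and $Q\to(1+\varepsilon)\Lambda-1\ge\varepsilon$. So (16) holds for all sufficiently negative $t$. Suppose that it first fails at a time $t'<T_1$.

*Case $\omega(t')=0$.* Then $a=b/(1+\varepsilon)\le1$ at $t'$, so $Q\ge(1+\varepsilon)(1-a)-(1-b)=\varepsilon$. Thus $\omega$ is increasing near $t'$. This contradicts $\omega>0$ before $t'$.

*Case $\omega(t')>0$ and $b(t')=1+\varepsilon$.* Then $a>1$ at $t'$. Put $d=\tilde f-b\tilde y$, so that $\|d\|\le2\eta$. We have

$$\langle r,f\rangle=n\bar y^2a(1-a)-\varepsilon(1+\varepsilon)\|\tilde y\|^2-(1+2\varepsilon)\langle\tilde y,d\rangle-\|d\|^2\le\|\tilde y\|\big(4\eta-\varepsilon\|\tilde y\|\big)\le0.$$

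Hence $\dot s(t')\le0$, and so $\dot b(t')<0$. This contradicts $b<1+\varepsilon$ before $t'$.

This proves (16). Together with (15), it gives for every $i$

$$f_i\ge a\bar y-b(\bar y-y_{\min}+\eta)\ge a(y_{\min}-\varepsilon\bar y-2\eta)\ge\frac{a\,y_{\min}}2\ge\frac{b\,y_{\min}}4.$$

If $T_1$ were finite, $b$ would have a positive limit there, so no output could vanish. We conclude that $T_1=\infty$.

**Step 4: the limit and its norm.** By (13), the trajectory converges to a zero-loss point $\theta^\circ$. By (9), its layers $l>k$ have rank at most one. They are nonzero because $f=y$.

Let $\Pi$ be the orthogonal projection onto the complement of the span of the limiting features. Then $\Pi\Phi(t)=\Pi(\Phi(t)-\Phi(\infty))$, which has norm at most $CA^{k-1}$ by (5) and (14). Using (11) and (14),

$$\|W_{k+1}(\infty)\Pi\|_F\le\int_{\mathbb R}s^{q-1}\|\Pi\Phi r\|\,dt\le\frac CA\int_{\mathbb R}\|\dot W_{k+1}\|_F\,dt\le\frac12$$

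for large $A_0$.

If $s\ge1$ at the limit, then the component of $w$ in the span of the features has norm at least $s/2$. In that case (4) gives $\|y\|=s^{q-1}\|\Phi^\top w\|\ge cs^q$. So in all cases $s^q\le C$, with $C\ge1$. Since $2/q\le1$, Bernoulli's inequality yields

$$\|\theta^\circ\|^2=\|p\|^2+qs^2\le A^2(\|U\|+1)^2+qC^{2/q}\le L+A^2(\|U\|+1)^2+2C.\qquad∎$$

### C.3 Returning to the true trajectories

**Lemma 4.** *Let $\theta^\circ$ be a zero-loss point whose features $\phi_i$ are linearly independent. There are $c,\xi>0$ such that $\|\sum_ir_iG_i\|\ge c\|r\|$ whenever $\|\theta-\theta^\circ\|\le\xi$ and $G_i\in\partial f_i(\theta)$.*

*Proof.* The block of $\sum_ir_iG_i$ in layer $k+1$ is $\sum_ir_ig_{k+1,i}\phi_i^\top$. Its squared Frobenius norm is at least

$$\lambda_{\min}(\Phi^\top\Phi)\sum_ir_i^2\|g_{k+1,i}\|^2.$$

By Lemma 1(a), $\|g_{k+1,i}\|\ge f_i/\|z_{k+1,i}\|$. This ratio and $\lambda_{\min}(\Phi^\top\Phi)$ are bounded away from zero near $\theta^\circ$. ∎

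**Proof of (i) and (ii).** Take any trajectories $\theta_j$ with $\alpha_j\to0$, and pass to the subsequence of Lemma 2. Let $\theta^\circ$ be the point given by Lemma 3, with the deleted neurons restored. By (4), Lemma 4 applies to it.

As in (13), while a trajectory stays in the $\xi$-ball around $\theta^\circ$, its residual decays exponentially and its length after a time $t$ is at most $\|r(t)\|/c$. So a trajectory with $\|\theta(t)-\theta^\circ\|+\|r(t)\|/c<\xi$ never leaves the ball. It converges to a zero-loss point whose distance from $\theta^\circ$ is at most this sum.

For $\theta_j$ at time $t_j+T$, the sum is arbitrarily small if we take first $T$ and then $j$ large. Therefore $\theta_j(\infty)$ exists for large $j$, has zero loss, and tends to $\theta^\circ$.

For large $j$ it follows that (i) holds, that $\|\theta_j(\infty)\|^2\le L+M_0+1$, and that the first $k$ layers of $\theta_j(\infty)$ lie in $\mathcal B$. Every sequence with $\alpha_j\to0$ has such a subsequence. Hence these three properties hold for all trajectories once $\alpha$ is small enough. We set $M=M_0+3$.

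**Proof of (iii).** Fix such an $\alpha$, and take regularized trajectories $\theta_j$ with $\lambda_j\to0$. By Lemma 1(c,e) and Arzelà–Ascoli, a subsequence converges locally uniformly to an unregularized trajectory. Let $\theta^\circ$ now denote the endpoint of that trajectory.

Apply Lemma 4 at $\theta^\circ$, shrinking $\xi$ so that $\|\theta\|^2\le L+M_0+2$ on the ball. Choose $T$ such that, for large $j$, at time $T$ we have $\|\theta_j-\theta^\circ\|<\xi/4$ and $\|r\|<c\xi/8$.

Write $\dot\theta_j=v-\lambda_j\theta_j$ with $v=\sum_ir_iG_i$. For large $j$, while $\theta_j$ is in the ball and $\|r\|^2>\lambda_j$, we have $\|v\|\ge c\sqrt{\lambda_j}\ge2\lambda_j\|\theta_j\|$. Hence

$$-\frac d{dt}\|r\|=\frac{\langle v,\dot\theta_j\rangle}{\|r\|}\ge\frac{\|v\|^2}{2\|r\|}\ge\frac c2\|v\|\ge\max\Big\{\frac c3\|\dot\theta_j\|,\ \frac{c^2}2\|r\|\Big\}.$$

During this period the trajectory moves at most $3\xi/8$. So it stays in the ball and reaches $\|r\|^2\le\lambda_j$ in finite time. At that time,

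$$\|r\|^2+\lambda_j\|\theta_j\|^2\le\lambda_j(L+M).$$

The left-hand side is nonincreasing by Lemma 1(c), so both bounds in (iii) hold at all later times. The sequence $\lambda_j\to0$ was arbitrary, and so (iii) holds for all sufficiently small $\lambda$. ∎

## Appendix D. Proof of Thm. 4

Let $|u\wedge v|=\big(\|u\|^2\|v\|^2-\langle u,v\rangle^2\big)^{1/2}$ be the area spanned by $u$ and $v$.

**Lemma 5.** *Let $\langle h,h'\rangle\ge0$, $z=Wh$ and $z'=Wh'$. Let $s_1\ge s_2$ be the two largest singular values of $W$, with $s_2=0$ if there is only one.*

*(a) If $\langle z,z'\rangle<0$, then $\|z\|\|z'\|\le\frac12(s_1^2+s_2^2)\,|h\wedge h'|$.*

*(b) In all cases, $|\sigma(z)\wedge\sigma(z')|\le\frac14(s_1+s_2)^2\,|h\wedge h'|$.*

*Proof.* If $h,h'$ are dependent, then one is a nonnegative multiple of the other, and both claims are immediate. Otherwise, let $H$, $Z$ and $S$ be the Gram matrices of $(h,h')$, $(z,z')$ and $(\sigma(z),\sigma(z'))$. Restricting $W$ to the span of $h,h'$ gives

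$$\operatorname{tr}(H^{-1}Z)\le s_1^2+s_2^2,\qquad|z\wedge z'|\le s_1s_2\,|h\wedge h'|.\tag{17}$$

*Case $\langle z,z'\rangle<0$.* We have

$$\operatorname{tr}(H^{-1}Z)=\frac{\|z\|^2\|h'\|^2+\|z'\|^2\|h\|^2-2\langle z,z'\rangle\langle h,h'\rangle}{|h\wedge h'|^2}\ge\frac{2\|z\|\|z'\|}{|h\wedge h'|},$$

which proves (a).

Let $a,b$ be the norms of the positive and negative parts of $z$, and let $a',b'$ be those of $z'$. Then $|\langle z,z'\rangle|\le ab'+ba'$, and so

$$|z\wedge z'|^2\ge(a^2+b^2)(a'^2+b'^2)-(ab'+ba')^2=(aa'-bb')^2.$$

Also $\|z\|\|z'\|\ge aa'+bb'$. Hence

$$|\sigma(z)\wedge\sigma(z')|\le aa'\le\tfrac12\big(\|z\|\|z'\|+|z\wedge z'|\big).$$

Now (b) follows from (a) and (17).

*Case $\langle z,z'\rangle\ge0$.* If $Z$ is singular, then one of $z,z'$ is a nonnegative multiple of the other, and the left-hand side of (b) is zero.

Otherwise, $Z^{-1}$ is positive definite with nonpositive off-diagonal entries. So $\sigma(v)^\top Z^{-1}\sigma(v)\le v^\top Z^{-1}v$ for all $v\in\mathbb R^2$. Summing over the vectors $v=(z_j,z'_j)$ gives $\operatorname{tr}(Z^{-1}S)\le2$. By AM–GM, $\det S\le\det Z$. Now (b) follows from (17) and $s_1s_2\le(s_1+s_2)^2/4$. ∎

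*Proof of Thm. 4.* **An upper bound on the norms.** We adapt the comparison network of Timor et al. Replace the output row $u^\top$ of the given network by the two rows $\sigma(u)^\top$ and $\sigma(-u)^\top$. This preserves the Frobenius norm, and both rows produce nonnegative values. Append $L-k-1$ layers $I_2$ and the output row $(1,-1)$, and pad with zeros.

The resulting network computes the same function, and the product of its squared Frobenius norms is at most $B^{2k}2^{L-k}$. We may rescale its layers to have equal norms without changing this product or the function. Optimality and AM–GM then show that a global optimum satisfies

$$\prod_{l=1}^L\|W_l\|_F^2\le\big(\|\theta\|^2/L\big)^L\le B^{2k}2^{L-k}.\tag{18}$$

**Tracking the area.** Let $\mathcal A_l$ be the area spanned by the outputs of hidden layer $l$ on $x_+$ and $x_-$. We first show that

$$\mathcal A_1\le\tfrac12\|W_1\|_F^2\,\|x_+\|\|x_-\|.$$

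By homogeneity we may take unit inputs. If $\langle x_+,x_-\rangle\ge0$, the bound follows from Lemma 5(b). Otherwise, for a row $w^\top$ of $W_1$, put $a_\pm=\sigma(w^\top x_\pm)$. Then

$$a_+^2+a_-^2=\langle w,\ a_+x_++a_-x_-\rangle\le\|w\|\,(a_+^2+a_-^2)^{1/2},$$

so $a_+^2+a_-^2\le\|w\|^2$. Summing over the rows and using $|u\wedge v|\le(\|u\|^2+\|v\|^2)/2$ proves the bound.

For $2\le l\le L-1$, let $\chi_l$ be the inner product of $\hat s(W_l)$ with the unit vector $\hat s_*=(1/\sqrt2,1/\sqrt2,0,\dots,0)$. Hidden representations are nonnegative, so Lemma 5(b) gives

$$\mathcal A_l\le\tfrac12\chi_l^2\,\|W_l\|_F^2\,\mathcal A_{l-1}.$$

The two outputs have opposite signs and absolute values at least $1$. So Lemma 5(a) gives $1\le\frac12\|W_L\|_F^2\,\mathcal A_{L-1}$.

Multiplying these inequalities and applying (18), we obtain

$$1\le\|x_+\|\|x_-\|\,(B^2/2)^k\prod_{l=2}^{L-1}\chi_l^2.$$

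That is, $\sum_l(-2\ln\chi_l)\le\Delta$. Since $\|\hat s(W_l)-\hat s_*\|^2=2(1-\chi_l)\le-2\ln\chi_l$, the theorem follows. ∎
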